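\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Mo}{\mathcal{M}}
\newcommand{\Go}{\mathcal{G}}
\newcommand{\Eo}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\err}{O_*(\sqrt{\alpha\eta})}

\title{The Role of Ensemble Size in Ensemble Bootstrapped Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Bootstrapped Q-Learning (EBQL) keeps $K$ tables, lets one select the next action, and lets the others evaluate it. Its bias has been observed to shrink with $K$, but its original analysis covers only one maximization step. We analyze the full tabular algorithm with independently sampled transitions and a constant learning rate $\alpha$, polynomially small in the problem parameters, including the smallest positive action gap. Optimal actions may be tied, provided their targets are noisy.
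We prove that a large ensemble tracks temporal-difference learning for an explicit randomized optimal policy. For $K\ll1/\alpha$, the difference is at most of order $\sqrt{\eta/K}$, up to a logarithm, where $\eta=\alpha/K$. In episodic MDPs we compute the leading coefficient of the bias. It is never negative, although EBQL was designed to underestimate.
Finally, consider episodic MDPs with horizon $H$, rewards in $[0,1]$ and boundedly many tied actions, each with target variance at least of order $H$ (reward dithering always ensures this). Up to logarithms, $H$ members are necessary and sufficient to reach the minimax sample complexity $H^3/\epsilon^2$ at high accuracy. Q-learning and Double Q-learning need at least $H^4/\epsilon^2$.
\end{abstract}

\section{Introduction}

Q-learning \citep[QL]{watkins} bootstraps from the largest of several noisy estimates, and so overestimates. Double Q-learning \citep[DQL]{hasselt} assigns the selection and the evaluation of an action to different tables. \citet{peer} extended this idea to $K$ tables and asked what is gained by taking $K>2$. For the maximal mean of two Gaussians, they proved that less than half of the data should go to selection. In experiments with their algorithm, EBQL, the bias decreased as $K$ grew.

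The one-step analysis does not explain this observation. It treats the members as independent, whereas in EBQL every member is trained on the values of the others. Noise from later states is therefore shared by the selector and its evaluators, and the resulting error accumulates along the horizon.

In this work, we analyze these coupled dynamics. We take the learning rate small enough that suboptimal actions are eventually recognized. The maximization bias that remains comes from ties between optimal actions. Ties are the standard test case for this bias, and they suffice to make QL statistically suboptimal \citep{li}.

\textbf{Contributions.} For tabular EBQL with independent samples, a small constant learning rate and noisy ties, we prove the following.
\begin{itemize}
\item The mean of a large ensemble stays close to a centered linear process, the error of temporal-difference (TD) learning for one optimal policy (Theorem~\ref{thm:main}). In episodic MDPs, the leading term of our bound is sharp in the horizon, the learning rate and $K$, up to a logarithm (Theorem~\ref{thm:lower}).
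\item When tied actions have no self-loops, the leading term of the bias has an explicit formula. It is nonnegative in every episodic MDP (Theorem~\ref{thm:bias}).
\item In episodic MDPs with boundedly many tied actions of variance $\tilde\Omega(H)$, the critical ensemble size at high accuracy is the horizon. With $\tilde O(H)$ members, $\tilde O(H^3/\epsilon^2)$ samples per state-action pair suffice. With $K\le H$ members, $\tilde\Omega(H^4/(K\epsilon^2))$ are needed (Theorem~\ref{thm:sample}).
\end{itemize}

\section{Preliminaries}

\subsection{Markov Decision Processes}

Consider a finite MDP with state-action pairs $x=(s,a)\in\X$. A transition from $x$ returns a bounded reward $r$, and either a next state $s'$ or termination. Functions of the state vanish at termination, and $(Pf)(x)=\E f(s')$. We treat two classes:
\begin{itemize}
\item \emph{discounted} MDPs, with $\gamma<1$ and $H=1/(1-\gamma)$;
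\item \emph{episodic} MDPs, with $\gamma\le1$, in which every trajectory terminates within $H$ steps.
\end{itemize}
Let $Q^*$ and $V^*$ be the optimal values and $\A_s^*$ the set of optimal actions at $s$. A state is \emph{tied} if $|\A_s^*|\ge2$. The \emph{gap} is the smallest positive value of $V^*(s)-Q^*(s,a)$, or $\infty$ if there is none. The noise in a target is
\[
\xi(x)=r+\gamma V^*(s')-Q^*(x),\qquad \sigma^2(x)=\Var\xi(x),\qquad \sigma_+=\max_x\sigma(x).
\]

\begin{assumption}[Noisy ties]\label{as:noise}
There is $\sigma_->0$ such that $\sigma(s,a)\ge\sigma_-$ whenever $s$ is tied and $a\in\A_s^*$.
\end{assumption}

A learner can enforce this by \emph{dithering}: adding an independent, uniformly signed $\pm\sqrt H$ to each observed reward. This leaves $Q^*$ unchanged and gives $\sigma_-^2\ge H$.

\subsection{Ensemble Bootstrapped Q-Learning}

For a family $F^1,\dots,F^K$, write $\bar F$ for its average and $F^{-k}$ for its average without $F^k$. When $K=1$, set $F^{-k}=F^k$. Let $a_t^k(s)$ maximize $Q_t^k(s,\cdot)$, with a fixed rule for equal entries.

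At step $t$, we draw a uniform member $k_t$, a set of pairs $U_t$, and a transition $(r_t(x),s_t'(x))$ for each pair. All draws are independent, with laws that do not depend on $t$. For $k=k_t$ and $x\in U_t$, writing $s'=s_t'(x)$, EBQL sets
\begin{equation}\label{eq:ebql}
Q_{t+1}^k(x)=(1-\alpha)Q_t^k(x)+\alpha\big[r_t(x)+\gamma Q_t^{-k}(s',a_t^k(s'))\big].
\end{equation}
Other entries are unchanged, and the output is $\bar Q_t$. Thus $K=1$ is QL and $K=2$ is DQL.

We assume $d(x)=\Pr(x\in U_t)\ge d_{\min}>0$. This covers one random transition per step, and also \emph{synchronous} sampling, $U_t=\X$. The number of samples per step does not depend on $K$. The mean $\bar Q_t$ moves at the \emph{effective rate} $\eta=\alpha/K$, so we compare ensembles at equal $\eta$.

\section{Related Work}

\textbf{Q-learning and Double Q-learning.} The minimax number of samples per pair is $\tilde\Theta(H^3/\epsilon^2)$. Model-based and variance-reduced methods attain it with no condition on the gap \citep{azar,sidford,wainwright}. Discounted QL needs $\tilde\Theta(H^4/\epsilon^2)$ \citep{li}. For DQL, \citet{xiong} gave the first finite-time bound, and \citet{zhao} obtained $\tilde O(H^7/\epsilon^2)$. \citet{weng} showed that when the optimal policy is unique, the mean of the two DQL tables, run at twice the learning rate, has the same asymptotic error as QL. Our normalization by $\eta$ follows theirs. Under ties, constant-rate QL can have bias of order $\sqrt\alpha$ \citep{zhang24,zhang26}. We are not aware of an earlier proof that enlarging an ensemble improves the horizon dependence of such an algorithm.

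\textbf{Ensembles and smoothing.} \citet{lan}, \citet{chen} and \citet{peer} analyze the bias of a single target built from independent estimates. We derive the dependence between members from the update. The mechanism we find is related to the smoothing of hard decisions by bagging \citep{buhlmann}, and to the estimator of \citet{deramo}, which weights actions by their probability of appearing best. Explicit smoothing is also used for inference on optimal values \citep{lu}. Our proofs adapt the total-variance argument of \citet{azar}, and follow \citet{hasselt} in bounding the disagreement between tables before their error.

\section{The Error of the Ensemble}

\subsection{The Voting Policy}

We begin with the intuition. A member sees a fraction $1/K$ of the data, so its private noise has size $\sqrt\alpha$. The error it shares with the others has size $\sqrt\eta$, which is smaller by a factor $\sqrt K$. Its choice among tied actions is therefore made mostly by private noise, and the ensemble votes in nearly fixed proportions.

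For a tied state $s$ and independent standard Gaussians $G_a$, define
\[
\psi_s(y)=\E\max_{a\in\A_s^*}\big(y_a+\sigma(s,a)G_a/\sqrt2\big),\qquad
\pi(\cdot|s)=\nabla\psi_s(0),\qquad J_s=\nabla^2\psi_s(0).
\]
Thus $\pi(a|s)$ is the probability that $\sigma(s,a)G_a$ is the largest. At other states, $\pi$ takes the optimal action. Let $\pi_{\min}$ be the smallest probability of an optimal action. With at most $m$ optimal actions per state, $\pi_{\min}\ge2^{-m}$, since $a$ wins when $G_a$ is the only positive variable.

Write $(\Pi F)(s)=\sum_a\pi(a|s)F(s,a)$ and $A=\operatorname{diag}(d)(I-\gamma P\Pi)$. The linearized error of TD learning for $\pi$, run on the same samples, is
\begin{equation}\label{eq:L}
L_0=0,\qquad L_{t+1}=(I-\eta A)L_t+\eta\,1_{U_t}\xi_t .
\end{equation}
It has mean zero. Its size is governed by the total variance $\V=\|(I-\gamma P\Pi)^{-1}\sigma^2\|_\infty\le H\sigma_+^2$.

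\textbf{Standing conditions.} Let $\Lambda\ge2$ bound $|\X|$, $H$, $1/d_{\min}$, $1/\mathrm{gap}$, $1/\sigma_-$, $1/\pi_{\min}$, and the absolute rewards and initial entries. Put $\ell=\log(1/\alpha)$. Throughout this section, Assumption~\ref{as:noise} holds and
\begin{equation}\label{eq:regime}
\alpha\le\Lambda^{-C},\qquad 1\le K\le1/\alpha,\qquad t\ge CH\ell/(\eta d_{\min}),
\end{equation}
where $C$ is a large absolute constant. The letter $c$ denotes positive absolute constants. We write $O_*(\theta)$ for a quantity bounded in absolute value by $(\Lambda\ell)^c\theta$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide only logarithms.

\subsection{Large Ensembles Track TD Learning}

The first bound holds for every ensemble size.

\begin{lemma}\label{lem:crude}
With probability at least $1-\alpha^{10}$, every $a_t^k(s)$ is optimal and
\[
\|\bar Q_t-Q^*\|_\infty\le cH\sigma_+\sqrt{\eta\ell}+\err .
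\]
\end{lemma}

The proof is in Appendix~\ref{app:crude}. The factor $H$ allows for a maximization error at each step of the horizon. Our main theorem shows that a large ensemble suppresses these errors.

\begin{theorem}\label{thm:main}
Let $C_\pi=(2/\pi_{\min})^C$. Suppose that the MDP is episodic and $K\ge C_\pi^2\ell\,\V/\sigma_-^2$, or that it is discounted and $K\ge C_\pi^2\ell H^2\sigma_+^2/\sigma_-^2$. Under the standing conditions, with probability at least $1-\alpha^{10}$,
\[
\|\bar Q_t-Q^*-L_t\|_\infty\le C_\pi\ell\,\frac{\V}{\sigma_-}\sqrt{\frac\eta K}+\err ,
\]
and $\|\bar Q_t-Q^*\|_\infty\le c\sqrt{\eta\ell\V}+\err$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Suppose that all noise levels are of order $\sigma$ and that $m$ is bounded. In an episodic MDP, $\tilde O(H)$ members then reduce the bound from $H\sigma\sqrt\eta$ to $\sigma\sqrt{H\eta}$. The part not explained by TD noise is $\tilde O(H\sigma\sqrt{\eta/K})+\err$.

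\subsection{The Bias and Its Sign}

Let $\Sigma$ solve $A\Sigma+\Sigma A^\top=\operatorname{diag}(d\sigma^2)$. This is the limiting covariance of $L_t/\sqrt\eta$. Without bootstrapping it would be $\Sigma^0=\operatorname{diag}(\sigma^2)/2$. A subscript $s$ denotes the block of the optimal actions at $s$.

\begin{theorem}\label{thm:bias}
Let $K\ge2$, and suppose that $P(s|s,a)=0$ whenever $s$ is tied and $a\in\A_s^*$. Put $\kappa(s)=\tr[J_s(\Sigma_s-\Sigma_s^0)]$ at tied states and $\kappa(s)=0$ elsewhere. Under the standing conditions,
\[
\E\bar Q_t-Q^*=\sqrt{\frac\eta K}\,\Big[(I-\gamma P\Pi)^{-1}\gamma P\kappa+O_*\big(K^{-1/2}+\sqrt{\alpha K}\big)\Big].
\]
In an episodic MDP, the hypothesis on $P$ always holds and $\kappa\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:bias}. Cross-evaluation removes the contribution $\Sigma^0_s$ of the noise at the current state. The noise inherited from later states remains, and in episodic MDPs it can only push the estimate up. This does not contradict the underestimation lemma of \citet{peer}, which assumes independent members.

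\section{How Many Members Are Needed?}

\subsection{A Chain of Ties}

For $n\ge2$, define an episodic MDP $M_n$ with $\gamma=1$ and reward $1$ at every step. It has $n$ blocks, followed by a deterministic corridor of $n$ steps. A block has states $\mathsf u,\mathsf y_1,\mathsf y_2,\mathsf z_1,\mathsf z_2$, and only $\mathsf u$ has two actions. Each transition from a block state terminates with probability $1/n$. Otherwise:
\begin{itemize}
\item action $a\in\{1,2\}$ at $\mathsf u$ leads to $\mathsf y_a$ or $\mathsf z_a$ with equal probability;
\item $\mathsf y_a$ leads to $\mathsf z_a$;
\item $\mathsf z_a$ leads to the next block's state $\mathsf u$, or to the corridor after the last block.
\end{itemize}
The horizon is $4n$ and every action is optimal. In every block, $Q^*=n$ and $\sigma^2=n-1$. Dithering only increases this common variance.

\begin{theorem}\label{thm:lower}
On $M_n$, with synchronous sampling, with or without dithering, and under \eqref{eq:regime}, both actions at the first state satisfy
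\[
\E\bar Q_t(\mathsf u,a)-Q^*(\mathsf u,a)\ge c\,n\sigma\sqrt{\eta/K}-\err .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bound includes QL and DQL. Since $\V\le4n\sigma^2$, it matches the leading term of Theorem~\ref{thm:main} up to the factor $\ell$.

\subsection{Sample Complexity}

\begin{theorem}\label{thm:sample}
Consider synchronous EBQL with zero initialization, rewards in $[0,1]$ before any dithering, and at most $m$ optimal actions per state. Call a run $\epsilon$-accurate if $\E\|\bar Q_T-Q^*\|_\infty\le\epsilon$, and put $\lambda=\log(1/\epsilon)$. There are an absolute constant $C'$ and constants $C_m$ such that the following hold.
\begin{enumerate}
\item[(a)] Let the MDP be episodic and satisfy Assumption~\ref{as:noise}. If $K\ge C_m\lambda H^2/\sigma_-^2$ and $\epsilon\le(K\Lambda)^{-C'}$, then some constant $\alpha$ is $\epsilon$-accurate for all $T\ge C'H^3\lambda^2/\epsilon^2$. With dithering, $K\ge C_m\lambda H$ suffices in every episodic MDP. In discounted MDPs, the conclusion holds for $K\ge C_m\lambda H^2\sigma_+^2/\sigma_-^2$.
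\item[(b)] Let $K\le H$ and $e^{-H/C'}\le\epsilon\le H^{-C'}$. There is an episodic MDP with horizon $H$, $m=2$, no suboptimal actions, $\Lambda=O(H)$ and $\sigma_-^2\ge cH/\lambda$, on which $\epsilon$-accuracy requires
\[
T\ge\frac{cH^4}{K\epsilon^2\lambda^3}
\]
for every constant $\alpha\in(0,1]$, with or without dithering.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sample}. On the MDP of part (b), an ensemble of $\tilde O(H)$ members needs fewer samples than both QL and DQL by a factor $\tilde\Omega(H)$, however their constant learning rates are tuned.

\section{Summary and Future Work}

Under noisy ties and small learning rates, enlarging the ensemble turns the maximum in the Bellman update into a nearly fixed average over optimal actions. The remaining bias has order at most $\sqrt{\eta/K}$ for $K\ll1/\alpha$. In the episodic setting of Theorem~\ref{thm:sample}, about $H$ members bring it below the TD noise in every MDP, and substantially fewer do not.

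The upper bounds require an accuracy that is small relative to the gap, so they are not uniform over near-ties. We have not treated decreasing learning rates or data collected by the current greedy policy. We also do not know whether the larger ensemble required in the discounted case is necessary.

\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2013)]{azar} Azar, M., Munos, R., and Kappen, H. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Bentkus(2005)]{bentkus} Bentkus, V. A Lyapunov-type bound in $\mathbb R^d$. \emph{Theory Probab. Appl.}, 49, 2005.
\bibitem[B\"uhlmann \& Yu(2002)]{buhlmann} B\"uhlmann, P. and Yu, B. Analyzing bagging. \emph{Ann. Statist.}, 30, 2002.
\bibitem[Chen et~al.(2021)]{chen} Chen, X., Wang, C., Zhou, Z., and Ross, K. Randomized ensembled double Q-learning. \emph{ICLR}, 2021.
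\bibitem[D'Eramo et~al.(2016)]{deramo} D'Eramo, C., Nuara, A., and Restelli, M. Estimating the maximum expected value through Gaussian approximation. \emph{ICML}, 2016.
\bibitem[Freedman(1975)]{freedman} Freedman, D. On tail probabilities for martingales. \emph{Ann. Probab.}, 3, 1975.
\bibitem[Lan et~al.(2020)]{lan} Lan, Q., Pan, Y., Fyshe, A., and White, M. Maxmin Q-learning. \emph{ICLR}, 2020.
\bibitem[Li et~al.(2024)]{li} Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research}, 72, 2024.
\bibitem[Lu et~al.(2026)]{lu} Lu, N., Lee, E., Ao, R., Simchi-Levi, D., and Lu, J. Optimal value inference for reinforcement learning. arXiv:2609.09981, 2026.
\bibitem[Massart(1990)]{massart} Massart, P. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem[Peer et~al.(2021)]{peer} Peer, O., Tessler, C., Merlis, N., and Meir, R. Ensemble bootstrapping for Q-learning. \emph{ICML}, 2021.
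\bibitem[Sidford et~al.(2018)]{sidford} Sidford, A., Wang, M., Wu, X., Yang, L., and Ye, Y. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem[van Hasselt(2010)]{hasselt} van Hasselt, H. Double Q-learning. \emph{NeurIPS}, 2010.
\bibitem[Wainwright(2019)]{wainwright} Wainwright, M. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.
\bibitem[Watkins \& Dayan(1992)]{watkins} Watkins, C. and Dayan, P. Q-learning. \emph{Machine Learning}, 8, 1992.
\bibitem[Weng et~al.(2020)]{weng} Weng, W., Gupta, H., He, N., Ying, L., and Srikant, R. The mean-squared error of double Q-learning. \emph{NeurIPS}, 2020.
\bibitem[Xiong et~al.(2020)]{xiong} Xiong, H., Zhao, L., Liang, Y., and Zhang, W. Finite-time analysis for double Q-learning. \emph{NeurIPS}, 2020.
\bibitem[Zhang et~al.(2024)]{zhang24} Zhang, Y., Huo, D., Chen, Y., and Xie, Q. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.
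\bibitem[Zhang \& Xie(2026)]{zhang26} Zhang, Y. and Xie, Q. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
\bibitem[Zhao et~al.(2021)]{zhao} Zhao, L., Xiong, H., and Liang, Y. Faster non-asymptotic convergence for double Q-learning. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Notation and Tools}

\subsection{Forgetting the Initial Condition}

Let $w(s)=H$ in the discounted case. In the episodic case, let $w(s)$ be the length of the longest trajectory from $s$. In both cases $1\le w\le H$ and
\[
\gamma(Pw)(s,a)\le w(s)-1\le(1-1/H)w(s).
\]
Induction in \eqref{eq:ebql} gives $|Q_t^k(s,a)|\le\Lambda w(s)$. The matrix $I-\eta A$ is nonnegative with row sums at most one, and $\|(I-\eta A)^i\|_\infty\le H\rho^i$, where $\rho=1-\eta d_{\min}/H$.

Set $t_0=\lceil CH\ell/(\eta d_{\min})\rceil\le\alpha^{-3}$ and $t_1=\lceil10H\ell/(\eta d_{\min})\rceil$. By conditioning on the first $t-t_0$ steps, it suffices to prove our bounds at time $t_0$, from any tables bounded by $\Lambda w$. Restarting $L$ changes it by only $O_*(\alpha^{10})$.

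A statement holds \emph{eventually} if it holds at all times in $[jt_1,t_0]$ for an absolute constant $j$. We choose $C$ last, so that these intervals are nonempty and every factor $O_*(1)$ below is at most $\alpha^{-1/10}$. The error processes below, and their pairwise products, are deterministically bounded by $\alpha^{-3}$. Events of probability $\alpha^{10}$ are therefore negligible in expectations. We often use that $K\le1/\alpha$ implies $\alpha\le\sqrt\eta$ and $\sqrt\alpha\le K^{-1/2}$.

For a function of time and pairs, define the moving average
\[
(\Lo f)_t(x)=\sum_{i<t}\eta d(x)(1-\eta d(x))^{t-1-i}f_i(x).
\]
On functions of time and states, let $\Mo=\gamma\Pi\Lo P$ and $\Go=\sum_{j\ge0}\Mo^j=(I-\Mo)^{-1}$. These operators are positive, and $\Go1\le H$.

\begin{lemma}\label{lem:compare}
Let $\theta\ge\alpha^5$ and $0\le f\le\alpha^{-4}$. If $f\le\gamma\Lo P\max_af+\theta$ eventually, then $f\le2H\theta$ eventually. Also, if $|f|\le\alpha^{-3}$ and $f=O_*(\theta)$ eventually, then $\Lo f$ or $\Go f$, whichever is defined, is $O_*(\theta)$ eventually.
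\end{lemma}

\begin{proof}
Suppose that the inequality holds from time $t'$, and put $\rho_t=\rho^{(t-t')_+}$. Induction on $t$ gives $(1-1/H)(\Lo\rho)_t\le\rho_t$. Hence $F_t(s,a)=(\theta+\alpha^{-4}\rho_t)w(s)$ satisfies $F\ge\gamma\Lo P\max_aF+\theta$. Since $\Lo$ uses only earlier times, $f\le F$. Now use $\rho^{t_1}\le\alpha^{10}$.

For the second claim, $\Lo$ gives weight at most $\alpha^{10}$ to lags above $t_1$. For $\Go$, apply the first claim to $\gamma\Lo P\Go|f|$.
\end{proof}

In particular, we may apply $\Lo$, $\Mo$ or $\Go$ to an inequality that holds eventually, at an additive cost $O_*(\alpha^5)$.

\subsection{Private Noise}

Let $\Delta^k=Q^k-Q^*$, let $W_t^k(s)=Q_t^{-k}(s,a_t^k(s))-V^*(s)$, and let $I_t^k(x)=1\{k_t=k,\ x\in U_t\}$. Define, entry by entry,
\[
Z_{t+1}^k=Z_t^k+\alpha I_t^k(\xi_t-Z_t^k),\qquad
Y_{t+1}^k=(1-\eta d)Y_t^k+\alpha I_t^k\xi_t,\qquad Y_0^k=0 .
\]
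Draw the $Z_0^k(x)$ independently from the law of $\sum_{j\ge0}\alpha(1-\alpha)^j\xi^{(j)}(x)$, where the $\xi^{(j)}$ are independent copies of $\xi$. An update preserves this law. So at each time, the variables $Z_t^k(x)$ have this law and are independent of one another and of the schedule $(k_i,U_i)_i$. Note also that $L=\bar Y+\gamma\Lo P\Pi L$.

Let $B^k=\Delta^k-Z^k$. By \eqref{eq:ebql}, its increment at $x$ is $\alpha I_t^k(x)[\gamma W_t^k(s_t'(x))-B_t^k(x)]$. Let $\nu_t^k(x)$ be this increment minus its conditional mean. Then
\begin{equation}\label{eq:decomp}
\Delta^k=Z^k+B^k,\qquad B^k=\gamma\Lo PW^k+N^k,\qquad
N_t^k=(1-\eta d)^tB_0^k+\sum_{i<t}(1-\eta d)^{t-1-i}\nu_i^k .
\end{equation}

Write $\Var_\pi F=\Pi(F^2)-(\Pi F)^2$. At a tied state, the \emph{margin} of $a\in\A_s^*$ for member $k$ is $Z^k(s,a)-\max_{a'\in\A_s^*\setminus\{a\}}Z^k(s,a')$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\alpha^{10}$, the following hold eventually, for all members and entries.
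\begin{enumerate}
\item[(a)] $|Z^k|\le c\sigma\sqrt{\alpha\ell}+O_*(\alpha)$, and $|\bar Z|,|Z^{-k}|\le c\sigma\sqrt{\eta\ell}+O_*(\eta)$.
\item[(b)] $L^2\le c\ell\,\E L^2+O_*(\eta^2)$ and $\Var_\pi L\le c\ell\,\E\Var_\pi L+O_*(\eta^2)$. The part of $L$ driven by the samples of member $k$, at one state or at all states, is $O_*(\sqrt{\eta/K})$.
\item[(c)] For each of three prescribed deterministic levels $\theta\ge\alpha$: if $|W^k|,|B^k|\le\theta$ eventually, then $N^k=O_*(\sqrt\alpha\,\theta)$ eventually.
\item[(d)] $Z^k-Y^k=O_*(\alpha)$, while $\bar Z-\bar Y$ and $Z^{-k}-Y^{-k}$ are $\err$.
\item[(e)] The empirical distribution function of the $K$ margins of an action is within $c\sqrt{\ell/K}$ of their common distribution function.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider martingale differences bounded by $M$ whose conditional variances sum to at most $S$. Their sum exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2S+2My/3))$ \citep{freedman}. So it is at most $c(\sqrt{S\ell}+M\ell)$, except with probability $\alpha^{20}$.

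In (a) and (b), apply this to $Z^k$, $\bar Z$, $Z^{-k}$, $L(x)$, $L(s,a)-\Pi L(s)$, and the stated parts of $L$. Each is a sum of independent centered terms. The terms are $O_*(\alpha)$ for $Z^k$ and $O_*(\eta)$ otherwise. The first three sums have variances at most $\alpha\sigma^2$, $\eta\sigma^2$ and $2\eta\sigma^2$. The parts of $L$ have variance $O_*(\eta/K)$.

For (c), replace $\nu_i^k$ by zero whenever $\|W_i^k\|_\infty$ or $\|B_i^k\|_\infty$ exceeds $\theta$. The weighted sum then has $M\le4\alpha\theta$ and $S\le4\alpha\theta^2$. Under the hypothesis, the replacement affects only early terms. Their weights, and that of $B_0^k$, are eventually at most $\alpha^{10}$.

For (d), $Z^k-Y^k$ decays by the factor $1-\eta d$ and is driven by the martingale differences $(\eta d-\alpha I_t^k)Z_t^k$. Truncate these using (a), which holds at all times. The argument for (c) gives $O_*(\alpha)$. Averaged over $k$, the differences are $O_*(\eta\sqrt\alpha)$, so $S=O_*(\alpha\eta)$. For $K\ge2$, use $F^{-k}=(K\bar F-F^k)/(K-1)$.

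For (e), the margins are i.i.d., so a deviation above $y$ has probability at most $2e^{-2Ky^2}$ \citep{massart}. A union bound over times, members and entries finishes the proof.
\end{proof}

All pathwise estimates below are asserted eventually, on this event.

\subsection{Gaussian Approximation}

We use the following theorem of \citet{bentkus}. Let $X=\sum_iX_i\in\mathbb R^p$ be a sum of independent centered vectors with invertible covariance $\Gamma$. On every convex set, its law differs from $\mathcal N(0,\Gamma)$ by at most $cp^{1/4}\sum_i\E|\Gamma^{-1/2}X_i|^3$.

Let $s$ be tied. The case $p=1$ puts each $Z_t^k(s,a)$, $a\in\A_s^*$, within Kolmogorov distance $O_*(\sqrt\alpha)$ of $\mathcal N(0,\alpha\sigma^2(s,a)/2)$. Replacing the independent coordinates one at a time gives the same bound for each margin. It also shows, for every deterministic vector $y$ indexed by $\A_s^*$, that
\begin{align}
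&\text{the maximizer of }Z_t^k(s,\cdot)+y\text{ has law }\nabla\psi_s(y/\sqrt\alpha)+O_*(\sqrt\alpha),\label{eq:law}\\
&\Pr\big(\text{two entries of }Z_t^k(s,\cdot)+y\text{ are within }\theta\big)=O_*(\theta/\sqrt\alpha+\sqrt\alpha).\label{eq:anti}
\end{align}

\begin{lemma}\label{lem:gauss}
Let $(X,X')\in\mathbb R^p\times\mathbb R$, with $p\le\Lambda$, be a sum of independent centered vectors of norm $O_*(\sqrt\alpha)$. Suppose that its covariance and $\Cov(X)^{-1}$ are $O_*(1)$. For convex $\mathcal C$, replacing $(X,X')$ by a centered Gaussian vector with the same covariance changes $\E[X'1\{X\in\mathcal C\}]$ by $O_*(\sqrt\alpha)$.
\end{lemma}

\begin{proof}
Add to $X'$ an independent standard Gaussian, written as a sum of many small Gaussian terms. The expectation is unchanged, and the joint covariance now has inverse $O_*(1)$. Apply Bentkus's bound to $\{X\in\mathcal C,\ X'>y\}$ and $\{X\in\mathcal C,\ X'<-y\}$, and integrate over $0\le y\le O_*(1)$. Freedman's inequality and the Gaussian tail bound make the rest of the integral negligible.
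\end{proof}

\section{Proof of Lemma~\ref{lem:crude}}\label{app:crude}

Lemma~\ref{lem:conc}(c), at level $O_*(1)$, gives $N^k=O_*(\sqrt\alpha)$.

\textbf{Disagreement.} Let $\mu(x)=\max_k(Q^k-Q^{-k})(x)\ge0$ and $\mu_s=\max_a\mu(s,a)$. For every member $j$ and action $a$,
\begin{equation}\label{eq:greedy}
W^j(s)+V^*(s)=Q^{-j}(s,a^j)\ge Q^j(s,a^j)-\mu_s\ge Q^j(s,a)-\mu_s .
\end{equation}
For $K\ge2$, take $a=a^k$ and average over $j\ne k$. This gives $W^k(s)-W^{-k}(s)\le\mu_s$. By \eqref{eq:decomp}, $\mu\le\gamma\Lo P\max_a\mu+O_*(\sqrt\alpha)$, so Lemma~\ref{lem:compare} gives $\mu=O_*(\sqrt\alpha)$. For $K=1$, $\mu=0$.

\textbf{Individual members.} Let $f=\max_k|\Delta^k|$. Clearly $W^k(s)\le\max_af(s,a)$. Taking $a$ optimal in \eqref{eq:greedy} gives $W^k(s)\ge-\max_af(s,a)-\mu_s$. Hence $f=O_*(\sqrt\alpha)$, by \eqref{eq:decomp} and Lemma~\ref{lem:compare}. This is less than half the gap. So every selected action is optimal, and $W^k(s)=\Delta^{-k}(s,a^k)$.

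\textbf{Evaluators.} Now $W^k$ and $B^k$ are $O_*(\sqrt\alpha)$, so $N^k=O_*(\alpha)=O_*(\sqrt\eta)$. The function $f'=\max_k|\Delta^{-k}|$ satisfies
\[
f'\le\gamma\Lo P\max_af'+\max_k|Z^{-k}|+\max_k|N^k| .
\]
Lemma~\ref{lem:compare} and the third use of Lemma~\ref{lem:conc}(c) give
\begin{equation}\label{eq:sizes}
W^k,\ B^k,\ \bar\Delta=O_*(\sqrt\eta),\qquad N^k=\err .
\end{equation}
Inserting the last bound yields $f'\le cH\sigma_+\sqrt{\eta\ell}+\err$. Since $|\bar\Delta|\le f'$, the lemma follows. \qed

We record a consequence. Define the \emph{selection error} $b$ and its accumulation $R$ by
\[
b=\bar W-\Pi\bar\Delta,\qquad R=\gamma\Lo P\Go b,\qquad\text{so that}\quad R=\gamma\Lo P(\Pi R+b).
\]
The difference $F=\bar\Delta-L-R$ solves $F=\gamma\Lo P\Pi F+\bar Z-\bar Y+\bar N$. Lemmas~\ref{lem:compare} and~\ref{lem:conc}(d), with \eqref{eq:sizes}, give
\begin{equation}\label{eq:LR}
\bar\Delta=L+R+\err .
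\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

At a state that is not tied, $b=0$ eventually. We first show that at tied states $b$ is quadratically small. We then sum these quadratic terms by a telescoping argument.

The sign $\lesssim$ hides a fixed power of $2/\pi_{\min}$; note that $|\A_s^*|\le1/\pi_{\min}$. Let $\spn F(s)$ be the range of $F(s,\cdot)$ over $\A_s^*$. Set
\[
\tau=\sigma_-\sqrt\alpha,\qquad g=\Var_\pi\bar\Delta,\qquad v=\eta\ell\,\Pi\sigma^2,\qquad
e(s)=\max_{k,\ a\in\A_s^*}|B^k-\bar B|(s,a).
\]
Then $(\spn\bar\Delta)^2\lesssim g$ and $\Go v\le\eta\ell\V$. If no state is tied, $R$ is negligible and only the bound on $L$ in Step 3 is needed. Otherwise $\V\ge\sigma_-^2$, so $K\ge C_\pi^2$.

\textbf{Step 1: the vote.} Let $\hat\pi(a|s)$ be the fraction of members that select $a$. Since $\Delta^{-k}=\bar\Delta-(\Delta^k-\bar\Delta)/(K-1)$,
\begin{equation}\label{eq:b}
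b(s)=\langle\hat\pi-\pi,\bar\Delta(s,\cdot)\rangle-\frac1{K(K-1)}\sum_k(\Delta^k-\bar\Delta)(s,a^k).
\end{equation}
Fix a tied $s$ and let $\theta=\max_k\spn B^k(s)$. A member selects $a$ if its margin exceeds $\theta$, and only if its margin is at least $-\theta$. The corresponding Gaussian margin is positive with probability $\pi(a|s)$ and has density at most $1/\tau$. Lemma~\ref{lem:conc}(e) is uniform in the threshold, so it applies to the random value $\theta$ and gives
\begin{equation}\label{eq:vote}
|\hat\pi(a|s)-\pi(a|s)|\le\theta/\tau+c\sqrt{\ell/K}+O_*(\sqrt\alpha).
\end{equation}
As $\bar B=\bar\Delta-\bar Z$, we have $\theta\lesssim\sqrt g+\sqrt v+e+O_*(\eta)$. At every state, Lemma~\ref{lem:conc}(a) also gives
\begin{equation}\label{eq:h}
h(s):=\max_{k,\ a\in\A_s^*}\frac{|\Delta^k-\bar\Delta|(s,a)}{K-1}\lesssim\sqrt{v/K}+e/K+O_*(\eta).
\end{equation}
At a tied state, $\sqrt{\ell/K}\le\sqrt v/\tau$. Substituting into \eqref{eq:b}, we obtain
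\begin{equation}\label{eq:quad}
|b|\lesssim(g+v+e^2)/\tau+\err .
\end{equation}

\textbf{Step 2: removing $e$.} We have $|W^k-\bar W|\le\spn\bar\Delta+2h$. By \eqref{eq:decomp}, \eqref{eq:h} and Jensen's inequality,
\[
e^2\lesssim\Mo(g+v+e^2/K^2)+O_*(\alpha\eta).
\]
Apply $\Go$ and use $\Go\Mo\le\Go$. Since $K\ge C_\pi^2$, the term $\Go e^2/K^2$ can be absorbed on the left. With $\beta=\Go|b|$, \eqref{eq:quad} now gives
\begin{equation}\label{eq:beta}
\beta\lesssim(\Go g+\eta\ell\V)/\tau+\err .
\end{equation}

\textbf{Step 3: summing the variances.} By \eqref{eq:LR}, $g\le3\Var_\pi L+3\Var_\pi R+O_*(\alpha\eta)$.

The noises $1_{U_t}\xi_t$ at different pairs are uncorrelated. Hence
\[
\E[\bar Y_t(x)L_t(x)]=\sum_{i<t}\eta^2d(x)\sigma^2(x)(1-\eta d(x))^i\,[(I-\eta A)^i]_{xx}\le\eta\sigma^2(x).
\]
Also $L^2\le(L-\bar Y)^2+2\bar YL$, and $L-\bar Y=\gamma\Lo P\Pi L$. Jensen's inequality gives
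\[
\E L^2\le\gamma\Lo P\,\E(\Pi L)^2+2\eta\sigma^2 .
\]
Iterating shows that $\E L^2\le2\eta\V$. Applying $\Pi$ instead shows that
\[
\E\Var_\pi L\le-(I-\Mo)\E(\Pi L)^2+2\eta\Pi\sigma^2,
\]
so $\Go\,\E\Var_\pi L\le2\eta\V$. By Lemma~\ref{lem:conc}(b),
\begin{equation}\label{eq:Lbound}
|L|\le c\sqrt{\eta\ell\V}+O_*(\eta),\qquad \Go\Var_\pi L\le c\eta\ell\V+O_*(\eta^2).
\end{equation}

Similarly, $\Pi(R^2)\le\Mo(\Pi R+b)^2$. Put $\phi=|2\Pi R+b|$. Then
\[
\Var_\pi R\le-(I-\Mo)(\Pi R)^2+\Mo(\phi|b|),\qquad\text{so}\quad \Go\Var_\pi R\le\Go\Mo(\phi|b|).
\]
Combining these bounds with \eqref{eq:beta}, there is a fixed power $c_\pi$ of $2/\pi_{\min}$ such that
\begin{equation}\label{eq:master}
\beta\le\frac{c_\pi}\tau\Big[\eta\ell\V+\Go\Mo(\phi|b|)\Big]+\err .
\end{equation}

\textbf{Step 4: closing the inequality.} Fix a time and a state. Suppose that $\phi\le\tau/(2c_\pi)$ at the points over which $\Go\Mo$ sums, apart from a set of weight $O_*(\alpha^5)$. Since $\Go\Mo|b|\le\beta$ and $\phi|b|=O_*(1)$ everywhere, \eqref{eq:master} then gives
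\begin{equation}\label{eq:closed}
\beta\le\frac{2c_\pi\eta\ell\V}\tau+\err=2c_\pi\ell\,\frac{\V}{\sigma_-}\sqrt{\frac\eta K}+\err .
\end{equation}

In the discounted case, Appendix~\ref{app:crude} and \eqref{eq:Lbound} give $\phi\le cH\sigma_+\sqrt{\eta\ell}+\err$. The condition on $K$ makes this at most $\tau/(2c_\pi)$, as required.

In the episodic case, let \eqref{eq:master} hold from time $t'$. Put $t_2=\lceil10\ell/(\eta d_{\min})\rceil$ and
\[
\mathcal R=\{(t,s):\ t'+w(s)t_2\le t\le t_0\}.
\]
We prove by induction on $w(s)$ that \eqref{eq:closed} and $\beta\le\tau/(4c_\pi)$ hold on $\mathcal R$.

At $(t,s)\in\mathcal R$, the operator $\Go\Mo$ involves only states with smaller $w$, and none if $w(s)=1$. It gives weight at most $H^2\alpha^{10}$ to the complement of $\mathcal R$, because leaving $\mathcal R$ requires a lag above $t_2$. Everywhere, $\phi\le2\Mo\beta+|b|\le2\beta$. The induction hypothesis therefore yields \eqref{eq:closed}, with an error constant that does not depend on $s$. Its right side is at most $\tau/(4c_\pi)$ when $K\ge16c_\pi^2\ell\V/\sigma_-^2$. This completes the induction. As $Ht_2\le2t_1$, \eqref{eq:closed} holds eventually.

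In both cases $|R|\le\gamma\Lo P\beta$, so \eqref{eq:LR} proves the first claim. The condition on $K$ makes its leading term at most $\sqrt{\eta\ell\V}$. The second claim follows from \eqref{eq:Lbound}. \qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Write $\approx$ for equality up to $O_*(\sqrt\eta\,(1/K+\sqrt\alpha))$. By \eqref{eq:LR} and Lemma~\ref{lem:compare}, it suffices to show that $\E b_t(s)\approx\sqrt{\eta/K}\,\kappa(s)$ eventually, for each tied $s$. Vectors below are restricted to the optimal actions at $s$ and taken at time $t$, unless stated otherwise. Write $J=J_s$.

Equations \eqref{eq:b} and \eqref{eq:vote} hold for all $K\ge2$. With \eqref{eq:sizes}, they give $\hat\pi-\pi=O_*(K^{-1/2})$ and $b=O_*(\sqrt{\eta/K})$. Hence, at every pair,
\begin{equation}\label{eq:near}
\bar\Delta-L,\ \ \Delta^{-k}-L=O_*(\sqrt{\eta/K}).
\end{equation}
Also $\Delta^k(s,a^k)=\max_aY^k(s,a)+O_*(\sqrt\eta)$. Since $\E L=0$, \eqref{eq:b} yields
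\begin{equation}\label{eq:Eb}
\E b(s)\approx\frac1K\sum_k\E L(s,a^k)-\frac1K\E\max_aY^1(s,a).
\end{equation}

If $X,X'$ are centered and jointly Gaussian with $\Cov X=\Sigma_s^0$, integration by parts gives
\begin{equation}\label{eq:stein}
\E X'_{\arg\max X}=\E\langle JX,X'\rangle .
\end{equation}
The vector $Y^k/\sqrt\alpha$ has covariance $\Sigma_s^0+O_*(\eta)$, and this perturbation changes \eqref{eq:stein} by $O_*(\eta)$ when $\Cov X'=O_*(1)$. By Lemma~\ref{lem:gauss}, the subtracted term in \eqref{eq:Eb} is therefore $\approx\sqrt{\eta/K}\,\tr(J\Sigma_s^0)$.

\textbf{Leaving out the selector's noise.} Fix $k$. Let $\mathcal H$ be generated by the schedule and by all samples and variables $Z_0$, except those of member $k$ at state $s$. Then $Z_t^k(s,\cdot)$ is independent of $\mathcal H$. Split $L=L'+L''$, where $L''$ is driven by the excluded samples. Thus $L'$ is centered and $\mathcal H$-measurable, and $L''=O_*(\sqrt{\eta/K})$.

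For $s'\ne s$, let $z_i(s')$ maximize $Z_i^k(s',\cdot)$ over $\A_{s'}^*$. Let $\chi_i(s')$ indicate that two of these entries are within twice the deterministic bound on $B^k$ in \eqref{eq:sizes}. Then $a_i^k(s')=z_i(s')$ unless $\chi_i(s')=1$. By \eqref{eq:anti}, $\E\chi_i(s')=O_*(K^{-1/2})$.

Put $\tilde W_i(s')=L_i'(s',z_i(s'))$ and $\tilde B=(\gamma\Lo P\tilde W)_t(s,\cdot)$. From \eqref{eq:decomp} and \eqref{eq:near},
\[
|B^k-\tilde B|\le O_*(\sqrt\eta)\big[(\Lo P\chi)_t(s,\cdot)+K^{-1/2}\big].
\]
There is no self-loop at $s$, so $\tilde B$ and this bound are $\mathcal H$-measurable. Let $\tilde a$ maximize $Z^k+\tilde B$, and let $\hat a$ maximize $Y^k$. Applying \eqref{eq:anti}, conditionally on $\mathcal H$ in the first case, gives
\[
\Pr(\tilde a\ne a^k)=O_*(1/K+\sqrt\alpha),\qquad \Pr(\hat a\ne a^k)=O_*(K^{-1/2}).
\]
Consequently $\E L(s,a^k)\approx\E L'(s,\tilde a)+\E L''(s,\hat a)$.

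\textbf{The first term.} The function $\psi_s$ is a Lipschitz function convolved with a Gaussian, so its third derivatives are $O_*(1)$. By \eqref{eq:law}, the law of $\tilde a$ given $\mathcal H$ is $\pi+J\tilde B/\sqrt\alpha+O_*(1/K+\sqrt\alpha)$. Thus
\[
\E L'(s,\tilde a)\approx\alpha^{-1/2}\,\E\langle J\tilde B,L'\rangle .
\]
Deleting all samples of member $k$ changes $L'$ by $O_*(\sqrt{\eta/K})$ and makes it independent of $z_i(s')$. The law of $z_i(s')$ is $\pi+O_*(\sqrt\alpha)$. Therefore
\[
\E[\tilde W_i(s')L_t'(s,a)]=\E[\Pi L_i(s')\,L_t(s,a)]+O_*(\eta/\sqrt K).
\]
Since $\gamma\Lo P\Pi L=L-\bar Y$, we get $\E L'(s,\tilde a)\approx\alpha^{-1/2}\,\E\langle J(L-\bar Y),L\rangle$.

\textbf{The second term.} Apply Lemma~\ref{lem:gauss} and \eqref{eq:stein} to $Y^k/\sqrt\alpha$ and $L''/\sqrt{\eta/K}$. This gives
\[
\E L''(s,\hat a)\approx\alpha^{-1/2}\,\E\langle JY^k,L''\rangle=\alpha^{-1/2}\,\E\langle J\bar Y,L\rangle .
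\]
The equality holds because $Y^k(s,\cdot)$ is uncorrelated with $L'$, and its covariance with $L$ does not depend on $k$.

\textbf{Conclusion.} The two terms sum to $\alpha^{-1/2}\,\E\langle JL,L\rangle$. The matrix $\eta\Sigma$ solves the covariance recursion of \eqref{eq:L} up to $\eta^3A\Sigma A^\top$. Hence $\E L_tL_t^\top=\eta\Sigma+O_*(\eta^2)$ eventually. As $\eta/\sqrt\alpha=\sqrt{\eta/K}$, \eqref{eq:Eb} gives the formula.

In an episodic MDP, $s$ cannot be revisited. So $(L-\bar Y)(s,\cdot)$ involves only noise at other states and is uncorrelated with $\bar Y(s,\cdot)$. Letting $\eta\to0$ shows that $\Sigma_s-\Sigma_s^0$ is positive semidefinite. So is $J_s$, because $\psi_s$ is convex. Hence $\kappa(s)\ge0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a block and put $q=1-1/n$. Let $\Eo$ be the $K\times K$ matrix with $(\Eo F)^k=F^{-k}$. It is symmetric and stochastic, and all entries of its positive powers are at most $2/K$.

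Let $\delta_{\mathsf u}^k=\Delta^k(\mathsf u,1)-\Delta^k(\mathsf u,2)$ and $\delta_{\mathsf y}^k=\Delta^k(\mathsf y_1)-\Delta^k(\mathsf y_2)$, and define $\delta_{\mathsf z}^k$ likewise. Let $\zeta_{\mathsf u},\zeta_{\mathsf y},\zeta_{\mathsf z}$ be the same differences of $Y^k$. The value of the next block cancels in these differences, so \eqref{eq:decomp} gives
\[
\delta_{\mathsf z}=\zeta_{\mathsf z},\qquad
\delta_{\mathsf y}=\zeta_{\mathsf y}+q\Lo\Eo\delta_{\mathsf z},\qquad
\delta_{\mathsf u}=\zeta_{\mathsf u}+\tfrac q2\Lo\Eo(\delta_{\mathsf y}+\delta_{\mathsf z}),
\]
up to differences of $N+Z-Y$. By \eqref{eq:sizes} and Lemma~\ref{lem:conc}(d), we have $\delta_{\mathsf u}=F+O_*(\alpha)$ and $\Eo\delta_{\mathsf u}=\Eo F+\err$, where
\[
F=\zeta_{\mathsf u}+\tfrac q2\Lo\Eo\zeta_{\mathsf y}+\big(\tfrac q2\Lo\Eo+\tfrac{q^2}2\Lo^2\Eo^2\big)\zeta_{\mathsf z}.
\]

The innovations of the $3K$ processes $\zeta$ are uncorrelated, each with variance $2\alpha\eta\sigma^2$. Thus $\Var F^k$ lies between two absolute multiples of $\alpha\sigma^2$. All coefficients in $F$ are nonnegative. Keeping a single cross term gives
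\[
\Cov(F^k,F^{-k})\ge\tfrac{q^3}4(\Eo^4)_{kk}\Cov(\Lo\zeta_{\mathsf z}^1,\Lo^2\zeta_{\mathsf z}^1).
\]
Here $(\Eo^4)_{kk}\ge1/K$, since $\Eo^4$ is positive semidefinite and fixes the constant vector. In $(\Lo^j\zeta)_t$, the innovation from time $t-1-i$ has coefficient $\binom ij\eta^j(1-\eta)^{i-j}$. For $j\in\{1,2\}$ and $1/\eta\le i\le2/\eta$, this is at least a positive constant. Hence $\Cov(F^k,F^{-k})\ge c\eta\sigma^2$.

The policy $\pi$ is uniform at $\mathsf u$, so
\[
b(\mathsf u)=\frac1{2K}\sum_k\operatorname{sgn}(\delta_{\mathsf u}^k)\,\delta_{\mathsf u}^{-k},
\]
with $\operatorname{sgn}0$ set by the rule for equal entries. By the one-dimensional Gaussian approximation, $\delta_{\mathsf u}^k$ and $F^k$ have different signs with probability $O_*(\sqrt\alpha)$. The pair $(F^k/\sqrt\alpha,\,F^{-k}/\sqrt\eta)$ satisfies Lemma~\ref{lem:gauss}, because the increments of $F^k$ and $F^{-k}$ are $O_*(\alpha)$ and $O_*(\eta)$. For a standard Gaussian $G$, we obtain
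\[
\E b(\mathsf u)=\frac{\E|G|}2\cdot\frac{\Cov(F^k,F^{-k})}{\sqrt{\Var F^k}}+\err\ge c\sigma\sqrt{\eta/K}-\err .
\]

At all other states, $b=0$. Each of the $n-1$ later blocks is reached with probability at least $q^{3n}\ge1/64$. The claim follows from $\E R=\Lo P\Go\,\E b$, Lemma~\ref{lem:compare} and \eqref{eq:LR}. \qed

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

\textbf{Part (a).} For rewards in $[0,1]$,
\[
\sigma^2=\E(r+\gamma V^*(s'))^2-(Q^*)^2\le2H-(I-\gamma P\Pi)(Q^*)^2 .
\]
Hence $\V\le2H^2$, and $\V\le3H^2$ with dithering. Take $\eta=c_1\epsilon^2/(H^2\lambda)$, with $c_1$ a small absolute constant, and $\alpha=K\eta$. For large $C'$, we have $\ell\le3\lambda$ and $\alpha\le\epsilon$, and \eqref{eq:regime} holds at time $T$. Theorem~\ref{thm:main} applies for a suitable $C_m$, and bounds the error by $\epsilon/2$ with probability at least $1-\alpha^{10}$. The remaining event contributes at most $2\Lambda H\alpha^{10}\le\epsilon/2$.

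\textbf{Part (b).} Let $n=\lfloor H/(24C\lambda)\rfloor$, which is at least $2$ for large $C'$. Take the disjoint union of three MDPs: $M_n$, a corridor of $H$ steps with reward $1$, and a single step with a fair Bernoulli reward. Their table entries evolve separately.

Suppose that the run is $\epsilon$-accurate. We may assume $T\le\epsilon^{-3}$, since otherwise the claim holds.

On the corridor, the means $f_t(i)=\E\bar Q_t(i)$ satisfy
\[
f_{t+1}(i)=(1-\eta)f_t(i)+\eta\big(1+f_t(i+1)\big).
\]
Thus $f_T\le\eta T$. The first state has value $H$, so $\eta T\ge H/2$. In particular, $\alpha\ge\epsilon^3$ and $\ell\le3\lambda$.

In the single-step MDP, changing the last reward moves $\bar Q_T$ by $\eta$. The expected error is therefore at least $\eta/2$, and $\alpha\le2H\epsilon$.

These bounds imply \eqref{eq:regime} for $M_n$ at time $T$, since $4Cn\ell/\eta\le H/(2\eta)\le T$. They also make the error term in Theorem~\ref{thm:lower} at most half of its leading term. Hence $\epsilon\ge cn^{3/2}\sqrt{\eta/K}$, and
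\[
T\ge\frac H{2\eta}\ge\frac{cHn^3}{K\epsilon^2}\ge\frac{cH^4}{K\epsilon^2\lambda^3}.
\]
\qed

\end{document}
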